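# Gram-Gauss-Newton at Nearly Linear Width: Sharp Overparameterization for Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods can train a wide neural network in very few iterations, but the known guarantees require enormous widths. For $n$ data points and a neural tangent kernel with least eigenvalue $\lambda_0$, Cai et al. (2019) proved that the Gram-Gauss-Newton (GGN) method converges quadratically on two-layer networks of width $\Omega(n^4/\lambda_0^4)$. In this paper, we prove quadratic convergence of the same algorithm, from the same initialization, at width $\tilde O(n/\lambda_0+n\Lambda_q/\lambda_0^2)$. Here the activation has $q\ge2$ bounded derivatives, and $\Lambda_q$ is the spectral norm of the $q$-th entrywise power of the input Gram matrix. For standard smooth activations and incoherent inputs, this width is $\tilde O(n)$ for arbitrary bounded labels. We also show that the general bound is optimal, up to logarithmic factors, for convergence near the initialization. For activations such as the sine, width $(n/\lambda_0)^{1+\varepsilon}$ suffices without incoherence. Furthermore, we reduce the width required by mini-batch GGN from $n^{18}/\lambda_0^{16}$ to $\tilde O(n^4/\lambda_0^3)$.

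## 1 Introduction

Gradient descent fits the training data with a sufficiently wide network, at a linear rate governed by the conditioning of the neural tangent kernel (NTK) of Jacot et al. (2018). Second-order methods remove this dependence. The Gram-Gauss-Newton method of Cai et al. (2019) solves the linearized regression problem exactly at each step. It has no learning rate, and it converges quadratically.

The price of this guarantee is a width of order $n^4/\lambda_0^4$. Better widths are known for methods that take small steps and converge linearly. These results rest on a global Lipschitz bound for the Jacobian. For unit inputs in $\mathbb R^d$, even the refined bound of Oymak and Soltanolkotabi (2020) asks for at least $n^2/d$ neurons. A full Gauss-Newton step seems more demanding still, since the linearization must be accurate over the whole distance to a solution. This leads to the following question:

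> *How wide must a network be for undamped Gauss-Newton steps to converge quadratically from random initialization?*

We answer it in terms of the numbers $\Lambda_j=\|((x_i^\top x_l)^j)_{i,l}\|_{\rm op}$. They decrease with $j$. For well-spread unit inputs they reach $O(1)$ at a constant value of $j$, although $\Lambda_1\ge n/d$. The table compares the resulting widths for smooth activations, with logarithms omitted.

| Result | Method | Rate | General width | Incoherent inputs, $d\le n$ |
|---|---|---|---|---|
| Cai et al. (2019) | GGN | quadratic | $n^4/\lambda_0^4+n^2d/\lambda_0^2$ | $n^4$ |
| Cayci (2024) | damped Gauss-Newton flow | linear | $n^2/\lambda_0^2$ | $n^2$ |
| Oymak and Soltanolkotabi (2020) | gradient descent | linear | $n\Lambda_1/\lambda_0^2$ | at least $n^2/d$ |
| **Theorem 1** | GGN | quadratic | $n/\lambda_0+n\Lambda_q/\lambda_0^2$ | $n$ |

The case $q=2$ has exactly the hypotheses of Cai et al., and larger $q$ uses more derivatives of the activation. Theorem 2 removes the term in $\Lambda_q$ for activations such as the sine. Theorem 3 shows that this term is necessary in general. Theorem 4 treats mini-batches.

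### 1.1 Related Works

Zhang et al. (2019) proved linear convergence of natural gradient descent on wide ReLU networks. For the same networks, van den Brand et al. (2021) reduced the cost of a Gauss-Newton iteration while keeping a quartic width. Xu et al. (2024) improved the constant in the quadratic estimate of Cai et al. from $n^{3/2}/\lambda_0^2$ to $n^{3/2}/\lambda_0^{3/2}$. Ours is $O(\sqrt n/\lambda_0)$. Cayci (2024) analyzed Levenberg-Marquardt dynamics, and Riedl et al. (2026) studied the regularized Newton method as the width tends to infinity.

Among first-order results, the closest is that of Oymak and Soltanolkotabi (2020). They use entrywise powers of the Gram matrix to bound $\lambda_0$ from below, as we do in Corollary 1. Song et al. (2021) and Bombari et al. (2022) obtained subquadratic overparameterization for gradient descent with other initializations or architectures. Montanari and Zhong (2022) showed that for random inputs the NTK at initialization is nonsingular with $\tilde O(n)$ parameters. None of these works controls undamped second-order steps.

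Our proofs borrow three ideas. Measuring residuals in a norm adapted to the Jacobian comes from the affine invariant theory of Newton's method (Deuflhard and Heindl, 1979). Coupling an algorithm to leave-one-out copies of itself follows Ma et al. (2020), who remove samples where we remove neurons. Bounding moments by iterating a Poincaré inequality follows Adamczak and Wolff (2015).

## 2 Neural Tangent Kernel and the Gram-Gauss-Newton Method

**Neural network structure.** The data $(x_i,y_i)_{i\le n}$ satisfy $\|x_i\|\le1$ and $|y_i|\le B$ for a constant $B\ge1$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$. The model is that of Cai et al.:
$$f(W,x)=\frac1{\sqrt M}\sum_{r=1}^M a_r\,\sigma(w_r^\top x).$$
The initial rows $w_{r,0}\sim N(0,I_d)$ and the uniform signs $a_r$ are independent, and only $W$ is trained.

We identify weight matrices with vectors. Let $f(W)\in\mathbb R^n$ be the vector of outputs, $e(W)=f(W)-y$ the residual, $J(W)$ the Jacobian and $G(W)=J(W)J(W)^\top$ the Gram matrix. A subscript $t$ means evaluation at $W_t$. Full-batch GGN is the iteration
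$$\alpha_t=G_t^{-1}e_t,\qquad U_t=-J_t^\top\alpha_t,\qquad W_{t+1}=W_t+U_t. \tag{1}$$
Mini-batch GGN applies (1) to the data of one batch at a time.

The NTK matrix is $K=\mathbb E\,G_0$, with entries $K_{il}=x_i^\top x_l\,\mathbb E[\sigma'(w^\top x_i)\sigma'(w^\top x_l)]$.

**Assumption 1 (Least Eigenvalue).** $\lambda_0:=\lambda_{\min}(K)>0$.

**Assumption 2 (Smoothness of Order $q$).** The activation is $C^q$, with $|\sigma(0)|\le B$ and $|\sigma^{(j)}|\le B$ for $1\le j\le q$. When $q=2$, we require only that $|\sigma(0)|\le B$ and that $\sigma,\sigma'$ be $B$-Lipschitz.

The iteration (1) is unchanged if the residual map is multiplied by an invertible matrix. We therefore work with the dual pair of norms
$$\|v\|_K=\sqrt{v^\top Kv},\qquad \|e\|_*=\sqrt{e^\top K^{-1}e}.$$
They satisfy $\sqrt{\lambda_0}\,\|e\|_*\le\|e\|\le B\sqrt n\,\|e\|_*$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $q$ and $B$. For a failure probability $\delta\in(0,1)$, put
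$$L=\log(100nM/\delta),\qquad R=C_1\sqrt{nL/\lambda_0},$$
where $C_1$ is the constant in Lemma 1 below.

## 3 Convergence of the Gram-Gauss-Newton Method

Section 3.1 states the full-batch guarantees, and Section 3.2 gives a matching lower bound. Section 3.3 turns to mini-batches.

### 3.1 Quadratic Convergence at Nearly Linear Width

**Theorem 1 (Quadratic Convergence of Full-batch GGN).** *Let Assumptions 1 and 2 hold with $q\ge2$. There is a constant $C$ such that, if*
$$\theta:=C\left[\frac{nL^q}{\lambda_0M}\Big(1+\frac{\Lambda_q}{\lambda_0}\Big)\right]^{1/2}\le\frac12,$$
*then with probability at least $1-\delta$ the following hold for all $t\ge0$:*

1) *$K/4\preceq G_t\preceq4K$, and $\|W_t-W_0\|_F\le4R$;*

2) *$\|e_t\|_*\le R\,\theta^{\,2^t-1}$;*

3) *$\displaystyle\|e_{t+1}\|\le\frac{2B\sqrt{\Lambda_2}}{\lambda_0\sqrt M}\,\|e_t\|^2$.*

In particular, $O(\log\log(nR/\varepsilon))$ iterations give $\|e_t\|\le\varepsilon$. The width does not depend on $d$. For incoherent inputs, no eigenvalue assumption is needed.

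**Corollary 1 (Incoherent Inputs).** *Let $\sigma$ be smooth and not affine, with each derivative bounded. Let $n\ge2$, and let the inputs be unit vectors with $|x_i^\top x_l|\le n^{-\gamma}$ for $i\ne l$, where $\gamma>0$. Put $q=\max(3,\lceil2/\gamma\rceil)$. Then $\lambda_0\ge c_{\sigma,\gamma}$, and the conclusions of Theorem 1 hold whenever*
$$M\ge C_{\sigma,\gamma,B}\;n\log^q(n/\delta).$$

The corollary covers tanh, sigmoid, softplus, GELU and SiLU. Its condition on the inputs holds with high probability for uniform points on the sphere, when $d$ is at least any fixed positive power of $n$. The labels may depend on the inputs in any way.

For a smaller class of activations, incoherence can be dropped.

**Theorem 2 (Arbitrary Inputs).** *Let Assumptions 1 and 2 hold with $q=2$. Suppose also that $\sigma$ is smooth with $|\sigma^{(j)}|\le B^j$ for all $j\ge1$, as is the case for $\sigma=\sin$. For every $\varepsilon\in(0,1)$, the conclusions of Theorem 1 hold with $\theta=1/2$ whenever*
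$$M\ge C_{\varepsilon,B}\,(n/\lambda_0)^{1+\varepsilon}\,\delta^{-\varepsilon}.$$

**Proof sketch for Theorems 1 and 2.** For $q=2$, the classical Newton-Kantorovich argument suffices once the Jacobian is shown to be $B\sqrt{\Lambda_2/M}$-Lipschitz. To go further, we use that the curvature near a typical Gaussian neuron is far smaller than the worst curvature. It is governed by $\Lambda_q$ instead of $\Lambda_2$.

Two difficulties remain. First, the curvature must be controlled for all combinations of the data at once. Lemma 3 shows that the excess over the typical curvature is uniformly small after averaging over the neurons. Second, the step could concentrate on a few neurons, because $\alpha_t$ depends on all of them. We exclude this by comparing GGN with $M$ auxiliary runs, each of which omits one neuron. Appendices B and C contain the proofs.

### 3.2 A Matching Lower Bound

Gradient descent, SGD, damped Gauss-Newton and both versions of GGN take steps in the range of $J(W_t)^\top$. The next theorem applies to all of them.

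**Theorem 3 (Necessity of the Width).** *Fix $q\ge2$ and let $n\ge n_0(q)$. Let $\lambda\in(0,1)$ and an integer $\Lambda\ge1$ satisfy $\lambda\le\ell^{-q-4}$ and $\Lambda\le n\ell^{-q-4}$, where $\ell=\log(n/\lambda)$. Then there are a data set and an activation satisfying Assumption 2, with $B=B(q)$, $\lambda_0\asymp\lambda$ and $\Lambda_q\asymp\Lambda$, such that at width*
$$M=\left\lceil\frac{n\Lambda}{\lambda^2\,\ell^{\,q-1}}\right\rceil$$
*the following hold with probability at least $0.9$:*

1) *Every sequence starting at $W_0$, with $W_{t+1}-W_t$ in the range of $J(W_t)^\top$, satisfies*
$$\|e_t\|\ge\tfrac23\|e_0\|,\qquad \|e_t\|_*\ge c\sqrt{n/\lambda_0},$$
*as long as $\max_{j\le t}\|W_j-W_0\|_F\le\varrho:=\ell\sqrt{n/\lambda}$;*

2) *$G_0$ is invertible, and the first GGN step has length at most $\varrho$.*

For constant $\delta$ and large $n$, we have $\varrho>4R$. Hence the conclusion of Theorem 1 fails at this width, and the first GGN step does not even halve the residual. Throughout the stated range, Theorem 1 is thus sharp in $n$, $\Lambda_q$ and $\lambda_0$ simultaneously, up to logarithms. In the worst case over inputs and activations, the threshold is $\tilde\Theta(n^2/\lambda_0^2)$.

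### 3.3 Convergence of Mini-batch GGN

Split the data into $k$ batches of size $b=n/k$. An epoch visits every batch once, in any order.

**Theorem 4 (Convergence of Mini-batch GGN).** *Let Assumptions 1 and 2 hold with $q=2$, and let $M\ge Cn^3kL/\lambda_0^3$. Then with probability at least $1-\delta$:*

1) *the batch Gram matrix is invertible at every step;*

2) *after $T$ epochs, $\displaystyle\|e_{Tk}\|\le4B\sqrt n\,R\,\Big(1-\frac{c\lambda_0}{nk}\Big)^T$.*

Cai et al. require width $\mu^2n^{18}/\lambda_0^{16}$ and obtain the factor $1-c\lambda_0^2/n^2$ per epoch. They assume that an iteration matrix is diagonalizable, and $\mu$ is the condition number of its eigenbasis. Theorem 4 needs no such assumption.

## 4 Conclusion and Discussions

Undamped GGN converges quadratically at a width that is nearly linear in $n$ for incoherent inputs. In general, the width in Theorem 1 is optimal up to logarithms for convergence near the initialization.

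Two questions remain open. Theorem 3 does not exclude convergence after a long excursion from the initialization. Also, we do not know whether the width in Theorem 4 can be brought down to that of Theorem 1.

## A Preparations for the Proofs

**Notations.** For vectors and derivative tensors, $\|\cdot\|$ is the Euclidean norm of the entries. All $L^p$ norms refer to $w\sim N(0,I_d)$. Symbols introduced in one of the later appendices are local to it, except for the majorants of Appendix B.

For $v\in\mathbb R^n$, put $F_v(w)=\sum_iv_i\sigma(w^\top x_i)$. Then
$$v^\top f(W)=\frac1{\sqrt M}\sum_ra_rF_v(w_r),\qquad (J(W)^\top v)_r=\frac{a_r}{\sqrt M}\nabla F_v(w_r),\qquad\|v\|_K=\|\nabla F_v\|_{L^2}.$$

Schur's inequality for entrywise products gives $n\ge\Lambda_1\ge\Lambda_2\ge\cdots$. Since $\|\sum_ic_ix_i^{\otimes j}\|^2\le\Lambda_j\|c\|^2$, we have
$$\|\nabla^jF_v(w)\|\le\sup|\sigma^{(j)}|\,\sqrt{\Lambda_j}\,\|v\|\le\sup|\sigma^{(j)}|\,\sqrt{\Lambda_j/\lambda_0}\,\|v\|_K. \tag{2}$$
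In particular, $\|J(W)\|_{\rm op}\le B\sqrt{\Lambda_1}$ and $\lambda_0\le B^2\Lambda_1$. Also $\lambda_0\le K_{11}\le B^2$.

We can write $\nabla F_v(w)-\nabla F_v(w')=\sum_iv_ic_ix_ix_i^\top(w-w')$ with $|c_i|\le B$. This gives
$$\|J(W)-J(W')\|_{\rm op}\le B\sqrt{\Lambda_2/M}\;\|W-W'\|_F. \tag{3}$$
Finally, if $G=JJ^\top\succeq K/4$ and $G\alpha=e$, then
$$\|\alpha\|_K\le4\|e\|_*,\qquad\|J^\top\alpha\|_F\le2\|e\|_*. \tag{4}$$

We use five standard facts.

- **(F1) Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $Z_r$ be independent, centered, symmetric $n\times n$ matrices with $\|Z_r\|_{\rm op}\le s$ and $\|\sum_r\mathbb EZ_r^2\|_{\rm op}\le\nu$. Then $\|\sum_r Z_r\|_{\rm op}$ has mean at most $\sqrt{2\nu\log2n}+\frac s3\log2n$. It exceeds $u$ with probability at most $2n\exp(-u^2/(2\nu+2su/3))$.

- **(F2) Symmetrization and contraction** (Boucheron et al., 2013, Chapter 11). Let $w_1,\dots,w_M$ be i.i.d., let $\epsilon_r$ be independent signs, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. For a separable class of bounded functions $h$,
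$$\mathbb E\sup_h\sum_r\phi(h(w_r))\le M\sup_h\mathbb E\,\phi(h(w_1))+2\,\mathbb E\sup_h\sum_r\epsilon_rh(w_r).$$

- **(F3) Self-bounding concentration** (ibid., Theorem 6.12). If these functions take values in $[0,1]$, then $Y=\sup_h\sum_rh(w_r)$ satisfies $\Pr(Y\ge\mathbb EY+u)\le\exp(-u^2/(2\mathbb EY+2u/3))$.

- **(F4) Gaussian Poincaré inequality in $L^p$** (Pisier, 1986). For Lipschitz $h$ and $p\ge2$, $\|h-\mathbb Eh\|_{L^p}\le C\sqrt p\,\|\nabla h\|_{L^p}$, with $C$ absolute.

- **(F5) Hermite expansions** (Janson, 1997). Let $g=\sum_mg_m$ be the expansion by Hermite degree of a vector-valued function that is bounded together with its first $i$ derivatives. Then $\|\nabla^ig\|_{L^2}^2=\sum_m(m)_i\|g_m\|_{L^2}^2$, where $(m)_i=m(m-1)\cdots(m-i+1)$. A polynomial $h$ of degree at most $m$ satisfies $\|h\|_{L^p}\le p^{m/2}\|h\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, this also holds for vector-valued $h$.

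**Lemma 1 (Bounds at Initialization).** *For a suitable $C_1$, if $M\ge C\Lambda_1L/\lambda_0$, then with probability at least $1-\delta/2$:*

*(a) $\frac34K\preceq G_0\preceq\frac54K$;*

*(b) $\|e_0\|_*\le R$, and $\|\sigma(Xw_{r,0})\|_*\le R$ for every $r$.*

*Proof.* (a) The matrix $K^{-1/2}G_0K^{-1/2}$ is an average of $M$ i.i.d. positive semidefinite matrices with mean $I$. By (2), their norms are at most $s=B^2\Lambda_1/\lambda_0$. Apply (F1) with $\nu=Ms$ and $u=M/4$.

(b) Each $\sigma(w_{r,0}^\top x_i)$ has sub-Gaussian norm $O(B)$. So does $f(W_0,x_i)$, which is a normalized sum of independent symmetric variables of this kind. By a union bound, all these variables are at most $C\sqrt L$ in absolute value, with probability at least $1-\delta/4$. Now use $\|e\|_*\le\|e\|/\sqrt{\lambda_0}$. ∎

The next lemma is the classical Newton-Kantorovich argument. Put $\kappa=B\sqrt{\Lambda_2/(\lambda_0M)}$.

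**Lemma 2 (Local Convergence).** *Assume Lemma 1(a). Then $K/4\preceq G(W)\preceq4K$ whenever $\|W-W_0\|_F\le1/(4\kappa)$. Start GGN at a point $V$ with $\|V-W_0\|_F\le1/(8\kappa)$ and $\|e(V)\|_*\le\rho\le1/(32\kappa)$. Then its iterates stay within $4\rho$ of $V$, satisfy $\|e_t\|_*\le\rho(2\kappa\rho)^{2^t-1}$, and converge to a zero of $e$.*

*Proof.* By (3), $\|(J(W)-J_0)^\top v\|_F\le\|v\|_K/4$ in the stated ball. This gives the first claim. Since $e_t+J_tU_t=0$, Taylor's formula and (3) give
$$\|e_{t+1}\|\le\tfrac12B\sqrt{\Lambda_2/M}\;\|U_t\|_F^2. \tag{5}$$
While the iterates are in the ball, (4) gives $\|U_t\|_F\le2\|e_t\|_*$, and hence $\|e_{t+1}\|_*\le2\kappa\|e_t\|_*^2$. By induction, the residual bound holds and the step lengths sum to at most $4\rho\le1/(8\kappa)$. So the iterates remain in the ball and converge. ∎

## B Proof of Theorem 1

Conclusion 3) always follows from conclusion 1), (4) and (5). For $q=2$, choose $C$ large enough that $\theta\ge16\kappa R$ and Lemma 1 applies. Lemma 2 with $V=W_0$ and $\rho=R$ then gives 1) and 2). From now on, $\sigma\in C^3$.

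**Proof idea.** We bound the derivatives of $F_v$ near a neuron by a quadratic form in $v$. The required width will depend on the typical size of this form.

Call a measurable family of positive semidefinite quadratic forms $v\mapsto N_w(v)^2$ a *majorant*, with parameters $s\ge\max(1,\Lambda_1/\lambda_0)$, $p\ge4$ and $H_p\ge1$, if for all $v$:

- **(N1)** $\|\nabla^jF_v(w+u)\|\le N_w(v)$ for all $w$, all $\|u\|\le1$ and $j=1,2,3$;
- **(N2)** $N_w(v)\le\sqrt s\,\|v\|_K$ for all $w$;
- **(N3)** $\|N_w(v)\|_{L^p}\le H_p\|v\|_K$.

Write $N_r=N_{w_{r,0}}$ and $H=H_p(8M/\delta)^{1/p}$. For a matrix $U$ with rows $u_r$, define the norm
$$[U]=\max_r\|u_r\|+\frac{H}{\sqrt M}\|U\|_F.$$

**Lemma 3 (Uniform Curvature Bound).** *If $M\ge CsH^2L$, then with probability at least $1-\delta/4$, for all $v$ and $U$,*
$$\frac1M\sum_rN_r(v)^2\|u_r\|^2\le[U]^2\|v\|_K^2. \tag{6}$$
*Consequently, for every matrix $E$ with rows $E_r$,*
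$$\frac1{\sqrt M}\sum_rN_r(v)\,\|u_r\|\,\|E_r\|\le[U]\,\|E\|_F\,\|v\|_K. \tag{7}$$

*Proof.* Let $\phi(z)=(z-H^2)_+$ and $Y=\sup_{\|v\|_K\le1}\sum_r\phi(N_r(v)^2)$. We have $\phi(N^2)\le N^p/H^{p-2}$. So for $\|v\|_K\le 1$, (N3) gives
$$\mathbb E\,\phi(N_r(v)^2)\le H^2\delta/(8M)\le1/8.$$
Let $S_r$ be the matrix of the form $z\mapsto N_r(K^{-1/2}z)^2$. Then $0\preceq S_r\preceq sI$ and $\mathbb ES_r^2\preceq sH^2I$. By (F2) and (F1),
$$\mathbb EY\le\frac M8+2\,\mathbb E\Big\|\sum_r\epsilon_rS_r\Big\|_{\rm op}\le\frac M8+C'\big(\sqrt{MsH^2L}+sL\big)\le\frac M2.$$
Applying (F3) to $Y/s$ gives $\Pr(Y>M)\le e^{-3M/(16s)}\le\delta/4$.

Suppose that $Y\le M$ and $\|v\|_K=1$. Since $N_r(v)^2\le H^2+\phi(N_r(v)^2)$, the left side of (6) is at most $H^2\|U\|_F^2/M+\max_r\|u_r\|^2$. This proves (6), and (7) follows by Cauchy-Schwarz. ∎

**Lemma 4 (Convergence from a Majorant).** *Let Assumptions 1 and 2 hold with $q=2$, let $\sigma\in C^3$, and suppose that a majorant exists. For a sufficiently large constant $C_0$, conclusions 1)–3) of Theorem 1 hold with probability at least $1-\delta$ for any $\theta$ with*
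$$C_0H\sqrt{(R^2+sL)/M}\le\theta\le1/2.$$

*Proof.* Put $\omega=HR/\sqrt M$ and $\eta=H/\sqrt s$. Take $C_0\ge2\cdot10^4$, and large enough for Lemmas 1 and 3 to apply. Then $\omega\le\theta/(2\cdot10^4)\le10^{-4}$ and $\sqrt{s/M}\le10^{-4}$.

*Step 1: auxiliary runs.* For each $k\le M$, run GGN from $W_0$ on the network in which $a_k$ is replaced by $0$. Use the pseudoinverse in (1), so that this run is always defined, and mark its quantities with a superscript $(k)$. The vector $\alpha_t^{(k)}$ is independent of $w_{k,0}$. By (N3) and Markov's inequality, the bound
$$N_k(\alpha_t^{(k)})\le2^tH\,\|\alpha_t^{(k)}\|_K \tag{8}$$
fails with probability at most $2^{-tp}\delta/(8M)$. So it holds for all $k$ and $t$ with probability at least $1-\delta/4$. Assume this event and those of Lemmas 1 and 3. The rest of the proof is deterministic.

Consider the convex set $\mathcal D=\{W:[W-W_0]\le1/8\}$. For $W\in\mathcal D$, (N1) and (6) give $\|(J(W)-J_0)^\top v\|_F\le\|v\|_K/8$. Deleting one neuron changes $J(W)^\top v$ by at most $\sqrt{s/M}\,\|v\|_K$. Therefore
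$$K/4\preceq G^{(k)}(W)\preceq G(W)\preceq4K\qquad(W\in\mathcal D). \tag{9}$$

*Step 2: the induction.* Define $\rho_t=4^{-t}\theta^{2^t-1}R$ and $\bar\rho_t=2^t\rho_t$. Then
$$\sum_t\bar\rho_t\le2R,\qquad\rho_{t+1}=\frac{\theta}{4R}\,\bar\rho_t^{\,2}.$$
We prove the following statements for all $t$ and $k$:
$$(\mathrm A_t)\qquad\|e_t\|_*\le\rho_t,\qquad\|e_t^{(k)}\|_*\le2\rho_t,\qquad\|e_t-e_t^{(k)}\|_*\le\eta\rho_t;$$
$$(\mathrm B_t)\qquad[U_t],\,[U_t^{(k)}]\le\frac{50H\bar\rho_t}{\sqrt M},\qquad\|U_t-U_t^{(k)}\|_F\le50\eta\bar\rho_t.$$
Lemma 1(b) gives $(\mathrm A_0)$, because $\|e_0-e_0^{(k)}\|_*\le R/\sqrt M\le\min(1,\eta)R$.

Assume $(\mathrm A_t)$, and assume $(\mathrm B_j)$ for $j<t$. We drop the index $t$ and use primes for run $k$. Summing the bounds $(\mathrm B_j)$ gives $[W-W_0],[W'-W_0]\le100\omega$, so $W,W'\in\mathcal D$. It also gives
$$D:=\|W-W'\|_F\le100\eta R,\qquad\text{that is,}\qquad\sqrt{s/M}\,D\le100\omega. \tag{10}$$
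By (4) and (9), $\|\alpha'\|_K\le8\rho$, $\|U\|_F\le2\rho$ and $\|U'\|_F\le4\rho$.

*Step 3: proof of $(\mathrm B_t)$.* Let
$$Z=\max_rN_r(\alpha),\qquad\Delta=\max_k\|\alpha-\alpha^{(k)}\|_K.$$
By (N1), $[U]\le(Z+2H\rho)/\sqrt M$. The triangle inequality for $N_k$, together with (8) and (N2), gives
$$Z\le8H\bar\rho+\sqrt s\,\Delta. \tag{11}$$
To bound $\Delta$ in terms of $Z$, we use the identity $G'(\alpha-\alpha')=e-e'-(G-G')\alpha$. For $\|v\|_K=1$,
$$\begin{aligned}v^\top(G-G')\alpha={}&\frac1M\langle\nabla F_v(w_k),\nabla F_\alpha(w_k)\rangle\\&+\frac1M\sum_{r\ne k}\langle\nabla F_v(w_r)-\nabla F_v(w_r'),\nabla F_\alpha(w_r)\rangle\\&+\frac1M\sum_{r\ne k}\langle\nabla F_v(w_r'),\nabla F_\alpha(w_r)-\nabla F_\alpha(w_r')\rangle.\end{aligned}$$
The first term is at most $\sqrt s\,Z/M$. The second is at most $[U]D$, by (N1), (7) and $\|\nabla F_\alpha(w_r)\|=\sqrt M\|u_r\|$. The third is at most $2ZD/\sqrt M$, by (N1), (9) and Cauchy-Schwarz. Using (4) and (10), we obtain
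$$\sqrt s\,\Delta\le4\Big(H\rho+\frac sMZ+100\omega\,(3Z+2H\rho)\Big)\le5H\rho+\frac Z2.$$
Together with (11), this yields
$$Z\le26H\bar\rho,\qquad\Delta\le18\eta\bar\rho,\qquad\max_rN_r(\alpha')\le Z+\sqrt s\,\Delta\le44H\bar\rho.$$
Hence $[U]\le28H\bar\rho/\sqrt M$ and $[U']\le48H\bar\rho/\sqrt M$. Moreover, by (9) and (10),
$$\|U-U'\|_F\le\|J'^\top(\alpha-\alpha')\|_F+\|(J-J')^\top\alpha\|_F\le2\Delta+\frac{Z(D+1)}{\sqrt M}\le50\eta\bar\rho.$$
Here the term $Z/\sqrt M$ accounts for neuron $k$. This proves $(\mathrm B_t)$. In particular, the next iterates of all runs lie in $\mathcal D$.

*Step 4: proof of $(\mathrm A_{t+1})$.* Put $\beta=50H\bar\rho/\sqrt M=50\omega\bar\rho/R$, and let $\|v\|_K=1$. Since $e+JU=0$,
$$v^\top e_{t+1}=\frac1{\sqrt M}\sum_ra_r\int_0^1(1-\xi)\,\nabla^2F_v(w_r+\xi u_r)[u_r,u_r]\,d\xi.$$
The same formula holds for run $k$, without the term $r=k$. By (N1) and (7), $\|e_{t+1}\|_*\le\beta\rho$ and $\|e'_{t+1}\|_*\le2\beta\rho$.

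For $r\ne k$, (N1) shows that the two Hessian expressions differ by at most
$$N_r(v)\Big\{\|u_r\|^2\big(\|w_r-w_r'\|+\|u_r-u_r'\|\big)+\big(\|u_r\|+\|u_r'\|\big)\|u_r-u_r'\|\Big\}.$$
We have $\|u_r\|\le\beta$. Summing $(\mathrm B_j)$ over $j\le t$ gives $D+\|U-U'\|_F\le100\eta R$. Applying (7), and adding the contribution of neuron $k$, we get
$$\|e_{t+1}-e'_{t+1}\|_*\le\tfrac12\Big(100\beta^2\eta R+100\beta\eta\bar\rho+\sqrt{s/M}\,\beta^2\Big)\le51\,\eta\beta\bar\rho.$$
The last inequality uses $100\beta R=5000\omega\bar\rho\le\bar\rho$ and $\sqrt{s/M}\,\beta=50(s/M)\eta\bar\rho\le\eta\bar\rho$. Finally,
$$51\beta\bar\rho=10200\,(\omega/\theta)\,\rho_{t+1}\le\rho_{t+1}.$$
This proves $(\mathrm A_{t+1})$ and completes the induction.

Conclusion 2) follows from $(\mathrm A_t)$. Conclusion 1) follows from (9) and $\sum_t\|U_t\|_F\le2\sum_t\rho_t\le4R$. ∎

**Formal proof of Theorem 1 for $q\ge3$.** Put $\tau=1+\Lambda_q/\lambda_0$ and
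$$N_w(v)^2=qB^2\Big(\tau\|v\|_K^2+\sum_{j=1}^{q-1}\|\nabla^jF_v(w)\|^2\Big).$$
Let $\|v\|_K=1$. By (2), $\|\nabla^qF_v\|\le B\sqrt\tau$ everywhere. Taylor's formula and Cauchy-Schwarz then give (N1). The bound (2) and $\lambda_0\le B^2\Lambda_1$ give (N2) with $s=C\Lambda_1/\lambda_0$.

For (N3), apply (F5) to $g=\nabla F_v$, which has $\|g\|_{L^2}=1$. Since $(m)_i\le q!+(m)_{q-1}$ for $i\le q-1$, we have
$$\|\nabla^jF_v\|_{L^2}^2\le q!+B^2\tau\qquad(1\le j\le q).$$
For $j<q$, the function $\|\nabla^jF_v(w)\|$ is Lipschitz, and its gradient has norm at most $\|\nabla^{j+1}F_v(w)\|$ almost everywhere. So (F4) gives
$$\|\nabla^jF_v\|_{L^p}\le C\sqrt\tau+C\sqrt p\,\|\nabla^{j+1}F_v\|_{L^p}.$$
Descending from $j=q-1$ to $j=1$ proves (N3) with $H_p=Cp^{(q-1)/2}\sqrt\tau$.

Take $p=L$. Then $H^2\le C\tau L^{q-1}$ and $R^2+sL\le CnL/\lambda_0$, and Lemma 4 gives the theorem. ∎

**Proof of Corollary 1.** For $j\ge q$, Gershgorin's theorem places the eigenvalues of the entrywise power $(XX^\top)^{\circ j}$ in $[1/2,3/2]$. Let $c_m$ be the coefficients of $\sigma'$ in the orthonormal Hermite basis. For unit inputs,
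$$K=\sum_mc_m^2\,(XX^\top)^{\circ(m+1)}.$$
The function $\sigma'$ is bounded and not constant, so it is not a polynomial. Hence $c_m\ne0$ for some $m\ge q$. Thus $\lambda_0\ge c_m^2/2$ and $\Lambda_q\le3/2$, and Theorem 1 applies. ∎

**Remark (Centered networks).** For the model $f(W)-f(W_0)$ of Chizat et al. (2019), we have $e_0=e_0^{(k)}=-y$. The proof of Lemma 4 then works with $R=\|y\|_*$. For $q\ge3$, the sufficient width becomes
$$C\tau L^q\big(y^\top K^{-1}y+\Lambda_1/\lambda_0\big).$$
In the setting of Corollary 1, this is $\tilde O(n/d)$ when $\Lambda_1$ and $y^\top K^{-1}y$ are both $O(n/d)$. Below width $n/d$, the Gram matrix is singular.

## C Proof of Theorem 2

Let $\nu=n/\lambda_0$, $\|v\|_K=1$ and $g=\nabla F_v$. By (2), $\|\nabla^ig\|\le B^{i+1}\sqrt{\Lambda_1/\lambda_0}$ for all $i\ge0$. Define
$$Tg=\big(\nabla^ig/\sqrt{i!}\big)_{i\ge0},\qquad N_w(v)=C\,\|Tg(w)\|.$$
Then (N2) holds with $s=C'\Lambda_1/\lambda_0$. For $j\le2$ and $\|u\|\le1$, the Taylor series gives
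$$\|\nabla^jg(w+u)\|\le\sum_{i\ge j}\frac{\|\nabla^ig(w)\|}{(i-j)!}\le\Big(\sum_{i\ge j}\frac{i!}{((i-j)!)^2}\Big)^{1/2}\|Tg(w)\|.$$
This proves (N1).

By (F5), $\|Tg_m\|_{L^2}^2=\sum_i\binom mi\|g_m\|_{L^2}^2=2^m\|g_m\|_{L^2}^2$, and $Tg=\sum_mTg_m$ in $L^2$. Moreover, $\|g_m\|_{L^2}\le1$ and $m!\,\|g_m\|_{L^2}^2\le\|\nabla^mg\|_{L^2}^2\le B^{2m+2}\nu$. Since $\min(1,z)\le z^{2/p}$, it follows that
$$\|g_m\|_{L^2}\le\big(B^{2m+2}\nu/m!\big)^{1/p}.$$
Each $Tg_m$ is a polynomial of degree at most $m$, so (F5) gives
$$\|Tg\|_{L^p}\le\sum_m(2p)^{m/2}\big(B^{2m+2}\nu/m!\big)^{1/p}\le C_p\,\nu^{1/p}.$$
Thus (N3) holds with $H_p=C_p\nu^{1/p}$.

Since $n\le B^2\nu$, we have $L\le C_p(\nu M/\delta)^{1/p}$. Therefore
$$H^2(R^2+sL)/M\le C_p\,(\nu M/\delta)^{3/p}\,\nu/M.$$
Choose $p=3+6/\varepsilon$. The right side is at most $1/(4C_0^2)$ once $M\ge C_{\varepsilon,B}\,\nu^{1+\varepsilon}\delta^{-\varepsilon}$. Lemma 4 finishes the proof. ∎

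## D Proof of Theorem 3

**Proof idea.** The activation is linear except for a small step far in the Gaussian tail. The inputs have one linear dependency, and the labels have a large component along it. Only the few neurons that start near the step can fit this component.

**Formal proof.** All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $\lambda$ and $\Lambda$.

*Step 1: the data.* Define $v,\gamma\in\mathbb R^n$ by
$$(v_i,\gamma_i)=\begin{cases}\big((2\Lambda)^{-1/2},\ \tfrac12\big),&i\le\Lambda,\\[2pt]\big((2(n-\Lambda))^{-1/2},\ -\tfrac12\sqrt{\Lambda/(n-\Lambda)}\big),&i>\Lambda.\end{cases}$$
Then $\|v\|=1$, $v^\top\gamma=0$ and $\|\gamma\|^2=\Lambda/2$. Let $P=I-vv^\top$, with columns $P_i$. Put
$$x_i=(\gamma_i,\sqrt\lambda\,P_i)\in\mathbb R^{n+1},\qquad y_i=1.$$
We have $\|x_i\|\le1$, $X^\top v=0$, $XX^\top=\gamma\gamma^\top+\lambda P$ and $v^\top y\ge\sqrt{n/2}$. By the Schur product theorem,
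$$4^{-q}\Lambda\le\sum_i\gamma_i^{2q}\le\Lambda_q\le\Lambda_1\le\Lambda.$$

*Step 2: the activation.* Let $Q$ be the standard Gaussian upper tail. Define $A>0$ by $\Lambda A^{2-2q}Q(2A)=\lambda$, and put $p_0=Q(2A)$. Then $A\to\infty$, $A^2\le\ell$ and $e^{-\ell}\le p_0\le\ell^{-5}$. For fixed $z$, Mills' ratio gives $Q(2A+z/A)/p_0\to e^{-2z}$.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[5,\infty)$ and $\chi'>0$ on $(0,5)$. Set
$$\sigma(z)=z+\psi(z),\qquad\psi(z)=A^{-q}\chi(A(z-A)).$$
Assumption 2 holds with $B$ depending only on $q$.

Call $w=(\zeta,w')$ *typical* if $\sqrt\lambda\,\|Pw'\|_\infty\le1/A$ and $|\gamma_n\zeta|\le1/2$. A Gaussian $w$ fails to be typical with probability at most
$$2ne^{-1/(2\lambda A^2)}+2e^{-(n-\Lambda)/(2\Lambda)}\le e^{-\ell^2}.$$
For typical $w$,
$$|w^\top x_i-\zeta/2|\le1/A\quad(i\le\Lambda),\qquad|w^\top x_i|\le1\quad(i>\Lambda). \tag{12}$$

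*Step 3: the least eigenvalue.* For $z\in\mathbb R^n$, write $\nabla F_z=X^\top z+\Psi_z$, where $\Psi_z(w)=\sum_iz_i\psi'(w^\top x_i)x_i$. By (12),
$$\mathbb E\,\psi'(w^\top x_i)^2\le CA^{2-2q}p_0=C\lambda/\Lambda.$$
Hence $\|\Psi_z\|_{L^2}^2\le C\lambda\|z\|^2$. In particular, $\lambda_0\le\|v\|_K^2\le C\lambda$.

With probability at least $cp_0$, the vector $w$ is typical and $\zeta\in[2A+4/A,\,2A+6/A]$. On this event, the first coordinate of $\Psi_v$ is at least $c\sqrt\Lambda\,A^{1-q}$. Thus $\|v\|_K^2\ge c\lambda$.

With probability at least $1/2$, all the $\psi'(w^\top x_i)$ vanish. So for every $z$,
$$\|z\|_K^2\ge\tfrac12\|X^\top z\|^2\ge\tfrac\lambda2\|Pz\|^2.$$
It follows that $\|Pz\|_K\le\|X^\top z\|+C\sqrt\lambda\,\|Pz\|\le C\|z\|_K$. Hence $|v^\top z|\,\|v\|_K=\|z-Pz\|_K\le C\|z\|_K$. Together these bounds give $\lambda\|z\|^2\le C\|z\|_K^2$, so $\lambda_0\asymp\lambda$.

*Step 4: the initialization.* Call neuron $r$ *special* if the first coordinate of $w_{r,0}$ exceeds $2A-4/A$, and *ordinary* otherwise. We have $n\Lambda\ell^5/\lambda\le M\le e^{2\ell}$ and
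$$\mathbb E\|f(W_0)\|^2\le B^2\sum_i\|x_i\|^2\le B^2(\Lambda+n\lambda)=o(n).$$
By a union bound, Markov's inequality and Lemma 1, the following hold together with probability at least $0.9$:

- all neurons are typical;
- at most $Cp_0M\le M/2$ neurons are special;
- $G_0\succeq\frac34K$;
- $\|e_0\|=(1+o(1))\sqrt n$.

The first GGN step then has squared length $e_0^\top G_0^{-1}e_0\le Cn/\lambda\le\varrho^2$. This proves 2).

*Step 5: the trajectory.* Consider a sequence as in 1). We claim that $w_{r,t}=w_{r,0}+a_r\xi_t$ for all ordinary neurons, with a common vector $\xi_t$. This holds at $t=0$. If it holds at time $t$ and $\|W_t-W_0\|_F\le\varrho$, then
$$\|\xi_t\|^2\le2\varrho^2/M\le2\ell^{-3}\le A^{-2}.$$
By (12), all preactivations of ordinary neurons are then at most $A$, where $\psi=\psi'=0$. A step $J(W_t)^\top z$ therefore moves each ordinary neuron by $a_rX^\top z/\sqrt M$. This proves the claim.

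Since $X^\top v=0$,
$$v^\top f(W_t)=\frac1{\sqrt M}\sum_{r,i}a_rv_i\,\psi(w_{r,t}^\top x_i).$$
For $i\le\Lambda$, only special neurons contribute, and $0\le\psi\le A^{-q}$. For $i>\Lambda$, we have $v_i\le n^{-1/2}$. In this case (12) also gives $\psi(w_{r,t}^\top x_i)\le((w_{r,t}-w_{r,0})^\top x_i)^2$, because $\psi$ vanishes unless the preactivation has moved by at least $A-1\ge1$. Hence
$$|v^\top f(W_t)|\le Cp_0A^{-q}\sqrt{M\Lambda}+\frac{\Lambda\varrho^2}{\sqrt{nM}}\le C\sqrt{n/\ell}+\sqrt\Lambda\,\ell^{(q+3)/2}=o(\sqrt n).$$
Thus $|v^\top e_t|\ge(2^{-1/2}-o(1))\sqrt n$. Both bounds in 1) follow, since $\|v\|=1$ and $\|v\|_K^2\le C\lambda$. ∎

## E Proof of Theorem 4

**Proof idea.** We follow the distance to the set $\mathcal Z=\{W:e(W)=0\}$, which decreases in every epoch. A second estimate, relative to one fixed solution, keeps the iterates near the initialization.

**Formal proof.** Put $\bar\kappa=B\sqrt{n/(\lambda_0M)}\ge\kappa$ and $\gamma=\lambda_0/(16B^2nk)\le1/16$. The width assumption ensures that $\bar\kappa R\le\sqrt\gamma/100$. Assume the event of Lemma 1.

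Lemma 2 provides $W^\circ\in\mathcal Z$ with $\|W^\circ-W_0\|_F\le4R$. Let $\mathcal B$ be the ball of radius $8R$ about $W^\circ$. For $W\in\mathcal B$,
$$G(W)\succeq\tfrac14\lambda_0I,\qquad\operatorname{dist}(W,\mathcal Z)\le4\|e(W)\|_*. \tag{13}$$
The first bound comes from Lemma 2. So does the second when $\|e(W)\|_*\le2R$, and otherwise it is trivial.

*One step.* Consider a step $U=-J_{\mathcal I}^\top\alpha$ on a batch $\mathcal I$, taken from $V\in\mathcal B$. By (13), the batch Gram matrix is invertible and $\|\alpha\|\le2\|U\|_F/\sqrt{\lambda_0}$. Also $\alpha^\top e_{\mathcal I}=\|U\|_F^2$.

Fix $W^*\in\mathcal Z$, and let $\Phi$ and $\Phi^+$ be the squared distances to $W^*$ before and after the step. By (3) applied to the batch,
$$e_{\mathcal I}=J_{\mathcal I}(V-W^*)+\zeta,\qquad\|\zeta\|\le\tfrac12B\sqrt{b/M}\,\Phi.$$
Expanding the square gives $\Phi^+=\Phi-\|U\|_F^2+2\alpha^\top\zeta$. Therefore
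$$\Phi^+\le\Phi\Big(1+\frac{2\bar\kappa\|U\|_F}{\sqrt k}\Big)-\|U\|_F^2\le\Phi+\frac{2\bar\kappa^2}k\Phi^2-\frac12\|U\|_F^2. \tag{14}$$

*One epoch.* Suppose that an epoch starts at $V$ with $\|V-W^\circ\|_F^2\le32R^2$. Since $256\bar\kappa^2R^2\le1$, induction with (14) shows that a value $\Phi\le32R^2$ at most doubles during the epoch. Taking $W^*=W^\circ$ shows that the whole epoch stays in $\mathcal B$.

Let $S^2$ be the sum of the squared step lengths in the epoch. Let $D$ and $D_+$ be the distances to $\mathcal Z$ at its start and end. Taking $W^*$ to be a point of $\mathcal Z$ nearest to $V$ gives
$$D_+^2\le D^2+8\bar\kappa^2D^4-S^2/2. \tag{15}$$

Each batch residual is $B\sqrt b$-Lipschitz in $W$. When its batch is visited, it equals $-J_{\mathcal I}U$ and so has norm at most $B\sqrt b\,\|U\|_F$. The step lengths sum to at most $\sqrt k\,S$. Hence $\|e_{\mathcal I}(V)\|\le B\sqrt n\,S$ for every batch, and $\|e(V)\|^2\le B^2nkS^2$. By (13), $S^2\ge\gamma D^2$.

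It follows that $8\bar\kappa^2D^4\le256\bar\kappa^2R^2S^2/\gamma\le S^2/4$. Thus (15) yields
$$D_+^2\le D^2-S^2/4\le(1-\gamma/4)D^2. \tag{16}$$
In turn, $\sqrt\gamma\,DS\le S^2\le8D(D-D_+)$, so $S\le8(D-D_+)/\sqrt\gamma$.

*All epochs.* The last bound telescopes. The values of $S$ over the completed epochs therefore sum to at most $32R/\sqrt\gamma$. The first inequality in (14), with $W^*=W^\circ$, now bounds the squared distance to $W^\circ$ at the start of the next epoch by
$$16R^2\exp\big(64\bar\kappa R/\sqrt\gamma\big)\le32R^2.$$
By induction, all iterates lie in $\mathcal B$ and (16) holds in every epoch. Since $e$ is $B\sqrt n$-Lipschitz and the initial distance to $\mathcal Z$ is at most $4R$,
$$\|e_{Tk}\|\le4B\sqrt n\,R\,(1-\gamma/4)^{T/2}.$$
This proves the theorem. ∎
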